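# Conditional independence under effect conditioning: a four-variable obstruction and undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Lorenz and Tull express conditioning in string diagrams through a normalisation box and cancellative caps, a structure they call *effect conditioning*. They prove that conditional independence then obeys the semi-graphoid axioms, and they ask for a version of their calculus that covers continuous probability. We establish limits on both extensions.

Effect conditioning implies a further rule: if two independent causes stay independent given either of two conditionally independent effects, then they stay independent given both. The rule is known for finite distributions. We show that it fails for continuous ones, using two random points in the plane. Hence some distribution of four real variables has a pattern of independences that no state has in any cd-category with effect conditioning. On three variables no rule separates the two settings.

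We also show that no decidable set of rules lies between those implied by effect conditioning and those valid for finite distributions. So no finite list of rules completes the semi-graphoid theorem. Finally, it is undecidable whether a rule implied by effect conditioning is valid for real random variables.

## 1 Introduction

Conditional independence connects causal structure with data, and any calculus for causal reasoning has to say how independences follow from one another. The basic rules are the *semi-graphoid axioms*: symmetry, decomposition, weak union and contraction [4]. They hold for discrete and continuous variables alike.

**Effect conditioning.** In the diagrammatic calculus of Lorenz and Tull [14], one conditions on a variable by bending its wire with a cap and normalising the result. They derive the semi-graphoid axioms in every cd-category where this is possible [14, Sec. 2.5], and deduce that d-separation is sound. They also observe that the caps on standard Borel spaces are not cancellative, and pose the problem of extending the calculus to that setting [14, Sec. 9 and App. C].

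Two questions arise. Which further rules of conditional independence do their axioms imply? And can a continuous version of the calculus keep these rules?

**Prior work.** The semi-graphoid axioms were proved diagrammatically for channels by Cho and Jacobs [3] and by Fritz [5]. Jacobs, Széles and Stein [9] develop the calculus of normalisation and caps further. Stein and Staton [19] give a categorical account of exact conditioning for Gaussians, and discuss Borel's paradox as an obstacle to nonlinear extensions.

For finite distributions, Studený showed that conditional independence has no finite axiomatisation, and that its rules differ from those for database relations [20]. Matúš and Studený classified the independence structures of four discrete variables [15, 21]. The finite case of our rule (★) belongs to that classification. Hannula studies such rules for relations weighted in a semiring [7].

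Herrmann proved that the implication problem is undecidable for relations [8]. Li [13] and Kühne and Yashfe [12] proved it undecidable for discrete distributions. These theorems concern particular models. They leave open what follows from the axioms of effect conditioning, which provide no points, no addition and no division.

**This work.** We consider rules about disjoint sets of variables, as in [14], and prove the following.

- Every cd-category with effect conditioning satisfies

$$C\perp D,\qquad A\perp B\mid CD,\qquad C\perp D\mid A,\qquad C\perp D\mid B\quad\Longrightarrow\quad C\perp D\mid AB. \tag{★}$$

- Rule (★) fails for real random variables. Four is the least number of variables on which the two settings have different rules.
- No decidable set of rules contains all those implied by effect conditioning while being sound for finite distributions.
- Among the rules implied by effect conditioning, it is undecidable which ones hold for real random variables.

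We know of no earlier counterexample to (★), and of no earlier proof that implication is undecidable for real random variables. The results leave room for a weaker calculus of continuous conditioning. They show that any sound one must give up consequences of effect conditioning that are stated purely in terms of independence.

### 1.1 Outline and informal overview

Consider a causal model with two roots $C,D$, each a parent of both $A$ and $B$, and no other edges. The first two premises of (★) hold by d-separation. Conditioning on a common effect usually makes $C$ and $D$ dependent. The rule says that if neither $A$ nor $B$ does so alone, then they do not do so together.

For the counterexample, let $C$ and $D$ be independent points in the plane. Let $A$ reveal the line through them and a random point between them. Learning the line weights each pair of positions by their distance. Learning the intermediate point divides by that distance, so the two factors cancel. If $B$ is a second observation of the same kind, then $A$ and $B$ together reveal two intermediate points but only one line. One factor is left over, and it makes $C$ and $D$ dependent.

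Section 2 sets up a notation for calculating with effect conditioning. Section 3 treats (★), and Section 4 treats undecidability. The longer proofs are in the appendices.

## 2 The categorical setup

### 2.1 Effect conditioning

A *cd-category* is a symmetric monoidal category whose objects carry commutative comonoids, compatibly with $\otimes$. We write $\Delta$ for copying and $!$ for discarding. An *effect* on $X$ is a morphism $e:X\to I$. For $f:X\to Y$ put

$$e\cdot f=(e\otimes f)\circ\Delta .$$

The effects on $X$ form a commutative monoid under this product. A morphism $f$ is a *partial channel* if $(!\circ f)\cdot f=f$.

**Definition 1** ([14, Secs. 2.3–2.5]). A cd-category has *effect conditioning* if it has the following two structures.

1. *Cancellative caps.* These are symmetric effects $\cap:X\otimes X\to I$, compatible with $\otimes$, such that
$$\cap\circ\Delta={!},\qquad (\mathrm{id}\otimes\cap)\circ(\Delta\otimes\mathrm{id})=(\cap\otimes\mathrm{id})\circ(\mathrm{id}\otimes\Delta).$$
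Every $f:X\to Y\otimes Z$ is determined by $(\mathrm{id}_Y\otimes\cap)\circ(f\otimes\mathrm{id}_Z)$.
2. *Normalisation.* Each $f$ has a partial channel $\operatorname{norm}f$ with $f=(!\circ f)\cdot\operatorname{norm}f$. This operation fixes partial channels and preserves $\otimes$. It commutes with postcomposition by $!$ and with precomposition by $\Delta$.

Write $[e]=\operatorname{norm}e$ for an effect $e$. The axioms give

$$\operatorname{norm}(e\cdot f)=[e]\cdot\operatorname{norm}f,\qquad e\,[e]=e,\qquad [e]\,[e]=[e]. \tag{1}$$

Normalisation commutes with adding an unused input, because it preserves $\otimes$ and fixes $!$. It also commutes with permuting wires, because it is characterised as the unique minimal normalisation [14, App. B].

**Example 2.** Let $K$ be a commutative semifield in which $a+b=0$ implies $a=b=0$. Finite sets and $K$-valued matrices form a cd-category $\mathbf{Mat}_K$ with effect conditioning. Caps are Kronecker deltas, and normalisation divides each nonzero column by its sum. The case $K=\mathbb R^+$ is finite probability.

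The category $\mathbf{Rel}$ of arbitrary sets and relations also has effect conditioning. Caps are equality relations. Every relation is a partial channel, so normalisation is the identity.

### 2.2 Densities and supports

Lower-case letters will name input wires. A letter that occurs several times in a product denotes a copied wire. No existence of points is assumed.

The *density* of $f:X\to Y$ is the effect $\cap\circ(f\otimes\mathrm{id}_Y)$, written $f(y|x)$. Given also $g:X\otimes Y\to Z$, let $f\odot g:X\to Y\otimes Z$ be the morphism that applies $f$, outputs a copy of the result, and feeds the input and that result to $g$. If $g$ is an effect, this reweights $f$.

**Lemma 3.** *A morphism is determined by its density. The density of $f\odot g$ is $f(y|x)\,g(z|x,y)$.*

Fix a state $\omega$ on a finite family $V$ of objects, called variables. For $X\subseteq V$ let $\omega_X$ be the marginal, let $p(x)$ be its density, and let $s(x)=[p(x)]$ be its *support*. Juxtaposition of sets denotes union.

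For disjoint $X,Y$, bend the $X$ wires of $\omega_{XY}$ with caps to get $m_{Y|X}:X\to Y$. This morphism has density $p(x,y)$, and discarding its output gives $p(x)$. The conditional of [14] is

$$k_{Y|X}=\operatorname{norm}m_{Y|X}.$$

We write $p(y|x)$ for its density.

**Lemma 4.** *For disjoint $X,Y,Z\subseteq V$:*

1. $p(x,y)=p(x)\,p(y|x)$ *and* $!\circ k_{Y|X}=s(x)$;
2. $[p(y|x)]=s(x,y)=s(x,y)\,s(x)$;
3. *reweighting $k_{Y|X}$ by $s(x,y)$ leaves it unchanged;*
4. $p(y,z|x)=p(y|x)\,p(z|x,y)$.

In particular, each of $p(x,y)$, $p(y|x)$ and $s(x,y)$ absorbs the support of any subset of its arguments. We use this without comment. The lemmas of this section are proved in Appendix A.

### 2.3 Conditional independence and its rules

**Definition 5** ([14, Sec. 2.5]). The state $\omega$ satisfies $X\perp Y\mid Z$ if $k_{XY|Z}=(k_{X|Z}\otimes k_{Y|Z})\circ\Delta$.

**Lemma 6.** *The following are equivalent:*

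1. $X\perp Y\mid Z$;
2. $p(x,y,z)=p(x,z)\,p(y|z)$;
3. $k_{Y|XZ}(x,z)=s(x,z)\cdot k_{Y|Z}(z)$;
4. $k_{Y|XZ}(x,z)=s(x,z)\cdot f(z)$ *for some $f:Z\to Y$.*

*They imply $s(x,y,z)=s(x,z)\,s(y,z)$.*

A state in $\mathbf{Rel}$ is a set of tuples, which we call *rows*. It satisfies $X\perp Y\mid Z$ when, for any two rows that agree on $Z$, some row agrees with the first on $XZ$ and with the second on $YZ$.

**Definition 7.** A *rule* on a finite set $V$ has finitely many premises and one conclusion. Each is a statement $X\perp Y\mid Z$ with $X,Y,Z\subseteq V$ disjoint and $X,Y$ nonempty. We distinguish three sets of rules:

- $\mathcal E$, those valid for every state in every cd-category with effect conditioning;
- $\mathcal F$, those valid for finite probability distributions;
- $\mathcal B$, those valid for real random variables, with the usual measure-theoretic independence.

Both $\mathcal E$ and $\mathcal B$ contain the semi-graphoid axioms and are contained in $\mathcal F$. Allowing values in any standard Borel space does not change $\mathcal B$, since such spaces embed measurably in $\mathbb R$.

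## 3 A rule beyond the semi-graphoid axioms

### 3.1 Derivation from effect conditioning

For finite distributions, (★) follows by dividing densities. Definition 1 supplies no division. Equation (1) does, however, remove a factor that depends only on the inputs of a morphism, and this suffices.

**Theorem 8.** *Rule* (★) *holds in every cd-category with effect conditioning.*

*Proof.* Let $q(c)$ be the density of $k_{C|\emptyset}$. Expanding $p(b,c|d)$ in both orders by Lemma 4 gives

$$p(c|d)\,p(b|c,d)=p(b|d)\,p(c|b,d).$$

By Lemma 6, the premises $C\perp D$ and $C\perp D\mid B$ say that $p(c|d)=s(d)q(c)$ and $p(c|b,d)=s(b,d)p(c|b)$. The supports are absorbed, so

$$q(c)\,p(b|c,d)=p(b|d)\,p(c|b).$$

The other two premises give $p(a,b,c,d)=p(a,c)\,p(d|a)\,p(b|c,d)$. Hence

$$q(c)\,p(a,b,c,d)=p(a,c)\,p(c|b)\;p(d|a)\,p(b|d). \tag{2}$$

Let $h:A\otimes B\to D$ be $k_{D|A}$ reweighted by the effect $p(b|d)$. Its density is $p(d|a)p(b|d)$. By Lemma 3, equation (2) is therefore an equality of morphisms into $D$:

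$$q(c)\cdot m_{D|ABC}=p(a,c)\,p(c|b)\cdot h(a,b).$$

Normalise both sides using (1), and multiply by $s(a,b,c)$. The result is

$$k_{D|ABC}=s(a,b,c)\cdot(\operatorname{norm}h)(a,b).$$

Lemma 6 now gives $C\perp D\mid AB$. ∎

**Remark 9.** Similar-looking rules of finite probability need not lie in $\mathcal E$. Consider Studený's rule (see [20])

$$A\perp B,\quad A\perp B\mid CD,\quad C\perp D\mid A,\quad C\perp D\mid B\quad\Longrightarrow\quad C\perp D .$$

It lies in $\mathcal F$, because the sum of the four mutual informations on the left is invariant under exchanging $(A,B)$ with $(C,D)$. It fails in $\mathbf{Rel}$. Let $a$ and $b$ range over the two sets $\{00,01\}$ and $\{00,10\}$, and take all rows with $cd\in a\cap b$.

### 3.2 Failure for continuous variables

The Jacobian below is the planar Blaschke–Petkantschin formula of integral geometry [18]. Kaced and Romashchenko [10] used a line with two of its points, over a finite field, to study conditional information inequalities.

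**Theorem 10.** *There are random variables $C,D$ in $\mathbb R^2$ and $A,B$ in $\mathbb R^3$ that satisfy the premises of* (★) *and violate its conclusion.*

*Proof.* Let $C=(\sigma,y)$ be uniform on $[-2,-1]\times[0,1]$. Independently, let $D=(\tau,y')$ be uniform on $[1,2]\times[0,1]$. Let $\ell=(\lambda,\eta)$ be the slope and intercept of the line through them. Given $C,D$, draw $\alpha,\beta$ independently and uniformly from $(\sigma,\tau)$. Put

$$A=(\ell,\alpha),\qquad B=(\ell,\beta).$$

Then $C\perp D$. Also $A\perp B\mid CD$, since $\ell$ is a function of $C,D$.

The substitution $y=\lambda\sigma+\eta$, $y'=\lambda\tau+\eta$ has absolute Jacobian $\tau-\sigma$. Let $I_\ell$ and $J_\ell$ be the intervals of abscissae at which the line lies in the left and right squares. Then $(\ell,\sigma,\tau)$ has Lebesgue density

$$\mathbf 1[\sigma\in I_\ell]\;\mathbf 1[\tau\in J_\ell]\;(\tau-\sigma).$$

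It follows that $(\ell,\alpha,\sigma,\tau)$ has density

$$\mathbf 1[\sigma\in I_\ell,\ \sigma<\alpha]\;\mathbf 1[\tau\in J_\ell,\ \tau>\alpha].$$

This factorises, so $\sigma\perp\tau\mid A$. Given $A$, the point $C$ is a function of $\sigma$ and $D$ is a function of $\tau$. Thus $C\perp D\mid A$, and by symmetry $C\perp D\mid B$.

Finally, $(\ell,\alpha,\beta,\sigma,\tau)$ has density

$$\frac{\mathbf 1[\sigma\in I_\ell,\ \sigma<\min(\alpha,\beta)]\;\;\mathbf 1[\tau\in J_\ell,\ \tau>\max(\alpha,\beta)]}{\tau-\sigma}.$$

So for almost every value of $(A,B)$, the conditional density of $(\sigma,\tau)$ is proportional to $1/(\tau-\sigma)$ on a rectangle of positive area. This continuous function is not a product, because

$$\partial_\sigma\partial_\tau\log\frac1{\tau-\sigma}=-\frac1{(\tau-\sigma)^2}\neq0 .$$

Hence $C\perp D\mid AB$ fails. ∎

Let $\mathbf{BorelStoch}$ be the cd-category of standard Borel spaces and probability kernels. A *cd-functor* is a strong symmetric monoidal functor that preserves copying and discarding.

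**Corollary 11.** *Let $\mathbf C$ have effect conditioning, and let $\omega$ be the distribution of Theorem 10. No state on four variables in $\mathbf C$ has the same conditional independences as $\omega$. No cd-functor $F:\mathbf{BorelStoch}\to\mathbf C$ is faithful.*

*Proof.* The first claim follows from Theorems 8 and 10.

For the second, each premise $X\perp Y\mid Z$ of (★) gives a kernel $f:Z\to Y$ with $\omega_{XZY}=\omega_{XZ}\odot f$. The functor preserves this equation. So $F\omega$ has $k_{Y|XZ}=s(x,z)\cdot Ff$ and satisfies the premise. By Theorem 8, $F\omega$ satisfies $C\perp D\mid AB$.

Let $g$ be a regular conditional distribution of $D$ given $A,B$ under $\omega$. Then $F\omega$ has $k_{D|AB}=s(a,b)\cdot Fg$. Lemmas 3 and 6 give $F\omega=F(\omega_{ABC}\odot g)$. But $\omega\ne\omega_{ABC}\odot g$ by Theorem 10. ∎

Thus the failure of cancellativity noted in [14] cannot be repaired by enlarging the category. Moreover, $\mathbf{BorelStoch}$ has conditionals in the sense of [5], so the existence of conditionals does not imply (★). Nor can (★) be derived from the semi-graphoid axioms by adjoining conditionally independent copies of variables, since such a derivation would apply to Theorem 10.

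### 3.3 Three variables do not suffice

The next statement rests on the known description of semi-graphoids on three variables. We include the short argument.

**Proposition 12.** *On at most three variables, each of $\mathcal E$, $\mathcal F$ and $\mathcal B$ consists exactly of the consequences of the semi-graphoid axioms.*

*Proof.* It suffices to derive each rule of $\mathcal F$. The case of two variables is immediate. For $\{i,j,l\}=\{1,2,3\}$, let $u_l$ denote $i\perp j$ and let $v_l$ denote $i\perp j\mid l$. The axioms make $i\perp jl$ equivalent to $u_l\wedge v_j$, and also to $u_j\wedge v_l$. So a semi-graphoid is determined by which of these six statements it contains.

Five distributions are relevant.

- Three uniform bits conditioned on even parity satisfy exactly the three $u$'s.
- Three copies of one fair bit satisfy exactly the three $v$'s.
- For each $i$, let variable $i$ be constant and let the others be copies of one fair bit. This satisfies exactly $u_j,v_j,u_l,v_l$.

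A semi-graphoid containing $u_j$ and $v_l$ with $j\ne l$ is one of the last three sets, or contains everything. Any other consists only of $u$'s, only of $v$'s, or is $\{u_l,v_l\}$. In every case it is the intersection of a possibly empty subfamily of the five sets. So a rule valid for these five distributions has its conclusion in the semi-graphoid closure of its premises. ∎

## 4 Undecidability

### 4.1 The two lower bounds

One might try to complete the semi-graphoid theorem by adding (★) and further rules like it. The first lower bound excludes this.

**Theorem 13.** *There is no decidable set $\mathcal S$ with $\mathcal E\subseteq\mathcal S\subseteq\mathcal F$. The same holds if $\mathcal F$ is replaced by the rules valid in $\mathbf{Mat}_K$, for any $K$ as in Example 2. The set $\mathcal E$ is recursively enumerable, and is complete for that class under many-one reductions.*

**Corollary 14.** *No finite list of rules, applied by substituting disjoint subsets of the given variables, derives exactly $\mathcal E$.*

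*Proof.* There are finitely many statements on a given $V$. The closure of a set of premises under such a list is therefore computable. ∎

One might instead try to sort the rules of $\mathcal E$ by whether they survive in continuous probability. The second lower bound excludes an algorithm for this.

**Theorem 15.** *There is a computable family of rules, all in $\mathcal E$, for which membership in $\mathcal B$ is undecidable. In particular, $\mathcal B$ is undecidable.*

### 4.2 Encoding the word problem

An *instance* consists of a finite set $\Sigma$ containing a symbol $1$, a set $\Theta\subseteq\Sigma^3$, and two distinct symbols $\gamma,\delta\in\Sigma$. We require $(1,g,g),(g,1,g)\in\Theta$ for every $g$.

An *interpretation* is a map from $\Sigma$ to a monoid that sends $1$ to the unit and satisfies $gh=l$ for every $(g,h,l)\in\Theta$. The instance is *true* if every interpretation identifies $\gamma$ and $\delta$. It is *finitely false* if an interpretation in a finite monoid separates them. It is a *group instance* if each $g$ has some $g'$ with $(g,g',1),(g',g,1)\in\Theta$.

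Any word problem can be put in this form by adjoining a unit and naming prefixes of words. We use three published facts.

- **(W1)** No decidable set contains every true instance and no finitely false instance (Gurevich [6]).
- **(W2)** The true instances form a complete recursively enumerable set (Markov and Post, see [17]).
- **(W3)** Truth of group instances is undecidable (Novikov [16], Boone [2]).

Our encoding is a von Staudt construction on a triangle, close to the partial Dowling geometries of [12]. Duplicating variables to express functional dependence by disjoint statements is a device used in [8, 13]. The additional work here is to run the argument from Definition 1 alone, and for continuous variables.

**Definition 16.** The *attributes* of an instance are $N_1,N_2,N_3$ and $L^g_{ij}$, for $g\in\Sigma$ and $ij\in\{12,23,13\}$. The set $V$ contains each attribute $T$ and a duplicate $T'$. Write $X\to T$ for the statement $T\perp T'\mid X$. The premises are as follows.

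- **(P0)** For each attribute $T$, with $T^c=V\setminus\{T,T'\}$:
$$T\perp T^c\mid T',\qquad T'\perp T^c\mid T.$$
- **(P1)** For all $g$ and $ij$:
$$N_1\perp N_2,\qquad N_1N_2\perp N_3,\qquad L^g_{ij}\perp N_i,\qquad L^1_{ij}\perp N_j.$$
- **(P2)** For all $g$ and $ij$:
$$N_iL^g_{ij}\to N_j,\qquad N_iN_j\to L^g_{ij},\qquad N_jL^1_{ij}\to N_i.$$
- **(P3)** For $(g,h,l)\in\Theta$:
$$L^g_{12}L^h_{23}\to L^l_{13}.$$

Put $U=L^\gamma_{12}$ and $W=L^\delta_{12}$. The *rule of the instance* has these premises and the conclusion $W\perp N_1N_2\mid U$.

**Proposition 17.** *The rule of a true instance lies in $\mathcal E$.*

The proof is in Appendix B. False instances have the following countermodel.

**Example 18.** Suppose an interpretation in a monoid $M$ separates $\gamma$ and $\delta$. The monoid acts linearly on $E=\mathbb F_2^M$ by $(x\ast g)(a)=x(ga)$, and $(x\ast g)\ast h=x\ast(gh)$. Let $R$ be the relation in which $N_1,N_2,N_3$ range freely over $E$ and

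$$L^g_{ij}=N_j+N_i\ast g,\qquad T'=T .$$

Premises (P0)–(P2) are immediate. Premise (P3) holds because $L^l_{13}=L^h_{23}+L^g_{12}\ast h$.

Since $W$ is a function of $N_1,N_2$, the conclusion would make $W$ a function of $U$. But $U$ and $N_1$ vary freely, and

$$W(1)=U(1)+N_1(\gamma)+N_1(\delta). \tag{3}$$

So the rule fails in $\mathbf{Rel}$.

If $M$ is finite, regard the indicator of $R$ as a state in $\mathbf{Mat}_K$. As $R$ is a linear subspace, the nonempty fibres of any projection have equal size, and this size is nonzero in $K$. So each conditional $k_{Y|X}(x)$ is uniform on the values of $Y$ compatible with $x$. By Lemma 6(3), the state has the same independences as $R$. The rule therefore fails in $\mathbf{Mat}_K$ too.

*Proof of Theorem 13.* By Proposition 17 and Example 18, the set $\mathcal S$ contains the rule of every true instance and of no finitely false instance. By (W1) it is undecidable.

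The same two results, using $\mathbf{Rel}$, show that an instance is true exactly when its rule lies in $\mathcal E$. With (W2) this gives hardness. Finally, cd-categories with effect conditioning are the models of a finite first-order theory with sorts for objects and morphisms. Each rule translates effectively into a sentence in this language. Gödel's completeness theorem makes $\mathcal E$ recursively enumerable. ∎

Theorem 15 combines this encoding with Theorem 10, and is proved in Appendix C.

## 5 Outlook

**Four variables.** On four variables, $\mathcal E$ lies strictly between the semi-graphoid consequences and $\mathcal F$, and $\mathcal B$ is strictly smaller than $\mathcal F$. We have not determined $\mathcal E$ or $\mathcal B$ completely there. The discrete classification [15, 21] is the natural starting point.

**Continuous conditioning.** Rule (★) gives a small test for proposed axioms. A calculus that proves it must restrict the class of distributions, and the restriction has to exclude uniform choices from squares and intervals combined by rational maps. It remains open which classes of continuous kernels embed faithfully in a cd-category with effect conditioning.

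## A Densities and conditional independence

### A.1 Proof of Lemma 3

The first claim is cancellativity. In the density of $f\odot g$, the output of $f$ is copied. One copy is capped with the external wire $y$, and the other enters $g$. The second cap equation moves this copy map onto the external wire. Now the output of $f$ is capped with one copy of $y$, and the other copy of $y$ enters $g$. This is the product $f(y|x)g(z|x,y)$. ∎

### A.2 Proof of Lemma 4

Item 1 restates $m=(!\circ m)\cdot\operatorname{norm}m$ and $!\circ\operatorname{norm}m=[\,!\circ m\,]$ for $m=m_{Y|X}$.

Since $k_{Y|X}$ is a partial channel, $p(y|x)=s(x)p(y|x)$. Normalising the first equation of item 1 gives $s(x,y)=s(x)[p(y|x)]=[p(y|x)]$. This proves item 2. Then $p(y|x)s(x,y)=p(y|x)$, and item 3 follows by Lemma 3.

For item 4 put $h=k_{Y|X}\odot k_{Z|XY}$. By items 1 and 3, discarding $Z$ from $h$ gives $k_{Y|X}$, so $!\circ h=s(x)$. Comparing densities gives $s(x)\cdot h=h$, so $h$ is a partial channel. Two uses of item 1 give $m_{YZ|X}=p(x)\cdot h$. Normalising yields $k_{YZ|X}=h$. ∎

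### A.3 Proof of Lemma 6

*1 ⇔ 2.* Put $h=(k_{X|Z}\otimes k_{Y|Z})\circ\Delta$. By Lemmas 3 and 4, condition 2 says $m_{XY|Z}=p(z)\cdot h$. This follows from condition 1 on multiplying by $p(z)$. Conversely, normalising it gives $k_{XY|Z}=s(z)\cdot h=h$, because normalisation fixes $h$.

*2 ⇒ 3 ⇒ 4.* Condition 2 also says $m_{Y|XZ}=p(x,z)\cdot k_{Y|Z}$. Normalising gives 3, which implies 4.

*4 ⇒ 2.* After normalising both sides we may assume that $f$ is a partial channel. Multiplying by $p(x,z)$ gives $p(x,y,z)=p(x,z)f(y|z)$, that is, $\omega_{XZY}=\omega_{XZ}\odot f$. Discarding $X$ gives $\omega_{ZY}=\omega_Z\odot f$. Hence $m_{Y|Z}=p(z)\cdot f$ and $k_{Y|Z}=s(z)\cdot f$. Therefore $p(x,z)p(y|z)=p(x,z)f(y|z)=p(x,y,z)$.

The support identity follows by normalising the effects in condition 2. ∎

## B Proof of Proposition 17

We first argue for relations. We then transfer the argument to an arbitrary category by a version of the chase from database theory [1].

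### B.1 Relations

Let $R$ be a relation satisfying (P0)–(P3). For an attribute $T$, let $\sim_T$ be the equivalence relation on rows generated by "agree at $T$ or agree at $T'$".

**Lemma 19.** *If the instance is true, then any two rows that agree at $U$ are related by $\sim_W$.*

*Proof.* Suppose $r\sim_T r'$. Then replacing the entries of $r$ at $T,T'$ by those of $r'$ gives a row. For one generating step this is (P0). The general case follows by making the replacements successively along a chain.

Next, each premise $X\to T$ has the following consequence:

$$r\sim_S r'\ \text{ for all } S\in X\quad\Longrightarrow\quad r\sim_T r'. \tag{4}$$

Indeed, replace the entries of $r$ at $S,S'$ by those of $r'$, for each $S\in X$ in turn. The resulting row agrees with $r'$ on $X$ and with $r$ at $T$. The premise supplies a row that agrees with $r$ at $T$ and with $r'$ at $T'$. This proves (4).

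Let $D_i$ be the set of $\sim_{N_i}$-classes, and let $\pi_i(t)$ be the class of a row $t$. Fix a row $r$. By (P1), each $x\in D_i$ contains a row $t$ with $t\sim_{L^g_{ij}}r$. By (P2) and (4), the class $\pi_j(t)$ does not depend on the choice of $t$. Call it $\varphi^g_{ij}(x)$. The second part of (P2) then gives, for every row $t$,

$$t\sim_{L^g_{ij}}r\quad\Longleftrightarrow\quad\pi_j(t)=\varphi^g_{ij}(\pi_i(t)). \tag{5}$$

The extra premises for $g=1$ make $\varphi^1_{ij}$ surjective and injective.

Let $(g,h,l)\in\Theta$ and $x\in D_1$. By (P1), some row $t$ has the three classes $x$, $\varphi^g_{12}(x)$ and $\varphi^h_{23}\varphi^g_{12}(x)$. By (5), it is equivalent to $r$ at $L^g_{12}$ and at $L^h_{23}$. By (P3) and (4), it is equivalent to $r$ at $L^l_{13}$. Hence

$$\varphi^l_{13}=\varphi^h_{23}\circ\varphi^g_{12}. \tag{6}$$

Identify $D_1,D_2,D_3$ through the bijections $\varphi^1_{12}$ and $\varphi^1_{23}$. The triples $(g,1,g)$ and $(1,g,g)$ give $\varphi^g_{12}=\varphi^g_{13}=\varphi^g_{23}$. So (6) defines an interpretation in the monoid of self-maps of $D_1$, composed from left to right. The instance is true, so $\varphi^\gamma_{12}=\varphi^\delta_{12}$. By (5), $t\sim_U r$ implies $t\sim_W r$. As $r$ was arbitrary, the lemma follows. ∎

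### B.2 Transfer to effect conditioning

Let $\omega$ satisfy (P0)–(P3) in a cd-category with effect conditioning. If two morphisms $f,f'$ do not use the input $y$, then

$$s(x,y)\cdot f=s(x,y)\cdot f'\quad\Longrightarrow\quad s(x)\cdot f=s(x)\cdot f'. \tag{7}$$

To see this, feed $y$ with the output of $k_{Y|X}$ applied to a copy of $x$, and use items 3 and 1 of Lemma 4.

*Step 1: a relation of symbols.* A formal row assigns to each variable a symbol naming an input wire of that type. Start with rows $t_1,t_2$ that share only their symbol at $U$.

Repeatedly choose a premise $X\perp Y\mid Z$ and two earlier rows $t,t'$ that agree on $Z$. Add a row that agrees with $t$ on $XZ$, agrees with $t'$ on $Y$, and has new symbols elsewhere. Schedule the choices so that each is eventually made.

The rows $t_1,t_2,\dots$ form a relation satisfying the premises. By Lemma 19, a finite chain witnesses $t_1\sim_W t_2$. Choose $n\ge2$ so that this chain lies among the first $n$ rows. Put

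$$e_j=s(t_1)\cdots s(t_j),$$

an effect on the wires named in the first $j$ rows.

*Step 2: equality of conditionals along the chain.* Put $\kappa=k_{N_1N_2U|W}$ and $\kappa'=k_{N_1N_2U|W'}$. By (P0), decomposition and Lemma 6(3),

$$s(w,w')\cdot\kappa(w)=k_{N_1N_2U|WW'}(w,w')=s(w,w')\cdot\kappa'(w').$$

So $e_n\cdot\kappa(t[W])=e_n\cdot\kappa'(t[W'])$ for each of the first $n$ rows $t$. Consecutive rows of the chain share their symbol at $W$ or at $W'$. It follows that

$$e_j\cdot\kappa(t_1[W])=e_j\cdot\kappa(t_2[W]) \tag{8}$$

holds for $j=n$.

*Step 3: removing the added rows.* Suppose (8) holds for some $j>2$, where $t_j$ was made from $t,t'$ using $X\perp Y\mid Z$. Eliminate its new symbols by (7). This replaces $s(t_j)$ by

$$s(t_j[XYZ])=s(t[XZ])\,s(t'[YZ]),$$

where the equality is from Lemma 6. Both factors are absorbed by $e_{j-1}$, so (8) holds for $j-1$.

Descend to $j=2$. Then use (7) to eliminate the symbols of $t_1,t_2$ outside $U,W$. We obtain

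$$s(u,w)\,s(u,\tilde w)\cdot\kappa(w)=s(u,w)\,s(u,\tilde w)\cdot\kappa(\tilde w).$$

*Step 4: the conclusion.* Feed $\tilde w$ with the output of $k_{W|U}(u)$, and put $f=\kappa\circ k_{W|U}$. Lemma 4 gives

$$s(u,w)\cdot\kappa(w)=s(u,w)\cdot f(u).$$

Cap the $U$ output of each side with a copy of $u$, and multiply by $p(w)$. The left side now has density $p(n_1,n_2,u,w)$, so it equals $m_{N_1N_2|UW}$. The right side is $p(w)s(u,w)\cdot h(u)$ for a morphism $h:U\to N_1\otimes N_2$. Normalising gives

$$k_{N_1N_2|UW}=s(u,w)\cdot(\operatorname{norm}h)(u).$$

By Lemma 6, $W\perp N_1N_2\mid U$. ∎

## C Proof of Theorem 15

Take a group instance. Add four variables $A,B,C,D$ to the set $V$ of Definition 16, so that they belong to every $T^c$ in (P0). Take as premises:

- (P0)–(P3), together with $L^g_{ij}\perp N_j$ for all $g$ and $ij$;
- the four premises of (★);
- $ABCD\perp U$ and $C\perp D\mid ABW$.

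The conclusion is $C\perp D\mid AB$. This rule lies in $\mathcal E$ by Theorem 8. We show that it lies in $\mathcal B$ exactly when the instance is true, so that (W3) proves the theorem. The standard facts on conditioning used below can be found in [11].

### C.1 False instances

The presented group $M$ is countable and separates $\gamma$ from $\delta$. Use Example 18, with $N_1,N_2,N_3$ independent and each made of independent fair bits. Each map $x\mapsto x\ast g$ permutes coordinates. So $L^g_{ij}$ is independent of $N_i$ and also of $N_j$, and the premises involving only attributes and their duplicates hold. By (3) and $U\perp N_1$, the bit $W(1)$ is fair and independent of $U$.

Take countably many independent copies of this model, and replace each variable by the sequence of its copies. Then $W$ determines an infinite sequence of independent fair bits that is independent of $U$. Let $(A,B,C,D)$ be a measurable function of this sequence with the law of Theorem 10.

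Premise (P0) holds because $T'=T$. We have $ABCD\perp U$ by construction, and $C\perp D\mid ABW$ because $C$ is a function of $W$. So all premises hold and the conclusion fails.

### C.2 True instances

Let real random variables satisfy the premises. Functional dependences below hold almost surely.

*Step 1: removing the duplicates.* Fix an attribute $T$. For every event $H$ determined by $T^c$, premise (P0) gives

$$P(H\mid T,T')=P(H\mid T)=P(H\mid T').$$

Let $H$ range over a countable generating algebra, and encode these conditional probabilities in one variable $\bar T$ with values in $[0,1]$. Then $\bar T$ is a function of $T$ and also a function of $T'$. Moreover,

$$TT'\perp T^c\mid\bar T. \tag{9}$$

A premise $S_1S_2\to T$ makes $\bar T$ conditionally independent of itself given $S_1,S_2$. So $\bar T$ is a function of $S_1,S_2$. Applying (9) to $S_1$ and then to $S_2$ gives

$$\bar T=\mathbb E[\bar T\mid S_1,S_2]=\mathbb E[\bar T\mid\bar S_1,S_2]=\mathbb E[\bar T\mid\bar S_1,\bar S_2].$$

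Thus the barred variables satisfy (P2) and (P3) as functional dependences. They also inherit the unconditional independences.

*Step 2: an interpretation by measure-preserving maps.* Let $\mu_i$ be the law of $\bar N_i$. Choose Borel maps with $\bar N_j=F^g_{ij}(\bar N_i,\bar L^g_{ij})$. For a sample point $\xi$ put

$$\varphi^g_{ij}=F^g_{ij}\big(\,\cdot\,,\bar L^g_{ij}(\xi)\big).$$

The variable $\bar L^g_{ij}$ is independent of $\bar N_i$ and also of $\bar N_j$. So, for almost every $\xi$, this map sends $\mu_i$ to $\mu_j$. For $g=1$, the last part of (P2) gives it a measure-preserving inverse modulo null sets.

Let $(g,h,l)\in\Theta$. The variable $\bar L^h_{23}$ is a function of $\bar N_2,\bar N_3$ and is independent of $\bar N_2$. Since the $\bar N_i$ are mutually independent, it is independent of $(\bar N_1,\bar N_2)$. The variable $\bar L^g_{12}$ is a function of that pair and is independent of $\bar N_1$. Hence $\bar N_1$ is independent of $(\bar L^g_{12},\bar L^h_{23})$, and by (P3) of $(\bar L^g_{12},\bar L^h_{23},\bar L^l_{13})$.

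Almost surely,

$$F^l_{13}(\bar N_1,\bar L^l_{13})=\bar N_3=F^h_{23}\big(F^g_{12}(\bar N_1,\bar L^g_{12}),\bar L^h_{23}\big).$$

By this independence and Fubini's theorem, for almost every $\xi$ equation (6) holds $\mu_1$-almost everywhere. Measure-preserving maps compose modulo null sets. As in Lemma 19, we obtain an interpretation in a monoid of such maps. The instance is true, so for almost every $\xi$ we have $\varphi^\gamma_{12}=\varphi^\delta_{12}$ almost everywhere.

*Step 3: the conclusion.* Write $\bar W=G(\bar N_1,\bar N_2)$ with $G$ Borel and $[0,1]$-valued. Since $\bar W\perp\bar N_1$, Fubini's theorem gives $\bar W(\xi)=G(x,\varphi^\delta_{12}(x))$ for almost every $\xi$ and $\mu_1$-almost every $x$. By Step 2,

$$\bar W=\int G\big(x,F^\gamma_{12}(x,\bar U)\big)\,d\mu_1(x).$$

So $\bar W$ is a function of $U$, and the premise $ABCD\perp U$ gives $ABCD\perp\bar W$. Together with (9), this gives $ABCD\perp W$, and hence $C\perp W\mid AB$. Contraction with the premise $C\perp D\mid ABW$, followed by decomposition, yields $C\perp D\mid AB$. ∎
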